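# The dual method for strictly convex quadratic programs with a random violated constraint: a sharp polylogarithmic bound in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb and Idnani proved that their dual algorithm solves a strictly convex quadratic program, or detects its infeasibility, in finitely many steps. With $n$ variables and $m$ constraints, their argument gives $O(m^n)$ steps for fixed $n$. We show that if the entering constraint is chosen uniformly among the violated ones, then for fixed $n$ the expected number of steps is $O(\log^n m)$, and that this order is attained. The upper bound holds in exact arithmetic, from any starting solution pair and with no nondegeneracy assumption. It extends to every rule whose selection probabilities are at most a constant times the uniform ones. Its constant grows very rapidly with $n$. The same proof shows that the Random-Edge simplex method takes $O(\log^r m)$ expected pivots on simple polytopes with $m$ facets and dimension $m-r$, for fixed $r$ and a generic objective. This matches a lower bound of Milatz.

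*Key words:* Positive Definite Quadratic Programming, Dual Algorithms, Randomized Pivot Rules, Random-Edge, Fixed Dimension.

## 1. Introduction

Consider the quadratic programming problem (QPP)

$$\text{minimize}\quad f(x)=a^{\mathrm T}x+\tfrac12x^{\mathrm T}Gx,\tag{1.1a}$$

$$\text{subject to}\quad s_j(x)\equiv c_j^{\mathrm T}x-b_j\ge0,\qquad j\in K=\{1,\dots,m\},\tag{1.1b}$$

where $x\in\mathbb R^n$ and $G$ is symmetric positive definite. Each iteration of the dual algorithm of Goldfarb and Idnani [9] makes one violated constraint active, possibly releasing others. Their main theorem [9, Theorem 3] states that the algorithm is finite, whichever violated constraints are chosen. The reason is that no active set recurs, which allows as many as $\sum_{q\le n}\binom mq$ iterations.

A recent account of the method is given by Schmelzer and Stoll [15]. Arnström and Axehill [1] compute worst-case iteration counts for a given parametric family of problems. Exponential examples are known for the closely related methods of Wolfe and of Lawson and Hanson; see De Loera, Haddock and Rademacher [5] and Disser and Mosis [6]. In those examples the dimension grows.

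For fixed dimension and many constraints, earlier work is of two kinds. The first designs algorithms for this setting. The linear-time methods of Megiddo [12], Clarkson [3], Seidel [16], and Matoušek, Sharir and Welzl [11] control which constraints are examined by pruning, reweighting or recursion.

The second asks what happens if a pivoting method has no such control and simply takes a random violated constraint. For linear programming this is the Random-Edge simplex method applied to the dual problem. With two variables, Gärtner et al. [8] proved that the worst-case expected number of pivots is $\Theta(\log^2m)$; see also [13]. With $r$ variables, Milatz [14] proved a lower bound $\Omega(\log^rm)$. To our knowledge, no polylogarithmic upper bound was known for any $r\ge3$.

We answer this second question in every fixed dimension, both for the QPP and for nondegenerate linear programs. For fixed $n$, in exact arithmetic, the dual algorithm with a uniformly random violated constraint has the following properties.

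- It terminates after $O(\log^nm)$ expected steps, on every QPP and from every starting solution pair.
- After $O(\log^n(2/\varepsilon))$ expected steps, independently of $m$, it has stopped or reached a point violating at most $\varepsilon m$ constraints.
- It can be implemented with $O(m)$ expected arithmetic operations.

The order $\log^nm$ is attained. By contrast, choosing the most negative slack can take $\Omega(m^n)$ iterations when the normals are not scaled to equal length. Our constants are far larger than those of [3, 11], and we do not claim a faster algorithm than theirs. The new point is that the dual algorithm needs none of their devices.

Section 2 isolates the two properties of the algorithm that we use. The iteration bound is proved in Section 3, and Section 4 treats implementation. Lower bounds are given in Section 5. Section 6 relates the analysis to other randomized methods and proves the result for Random-Edge. Section 7 contains some observations, and an appendix works through a small example.

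## 2. Basic approach and preliminaries

For $A\subseteq K$, let $\mathrm P(A)$ be the problem of minimizing $f$ subject only to the constraints in $A$. Following [9], $(x,A)$ is a *solution pair*, or *S-pair*, if $x$ solves $\mathrm P(A)$ and the constraints in $A$ are active at $x$ and linearly independent. Thus $|A|\le n$. Write

$$V(x)=\{j\in K\mid s_j(x)<0\},\qquad v(x)=|V(x)|/m .$$

We use the following consequence of Theorems 1 and 2 of [9]. Given an S-pair $(x,A)$ and $p\in V(x)$, Step 2 of the dual algorithm either proves that the QPP is infeasible or produces an S-pair $(x',A')$ with

$$p\in A'\subseteq A\cup\{p\},\qquad f(x')>f(x).$$

We call this an *iteration*. All its steps except the last drop a constraint, and the last adds at most one. Hence $I$ iterations contain at most $2I+n$ steps.

Order the finitely many points that occur in S-pairs by their values of $f$, breaking ties arbitrarily, and denote this order by $\prec$. Let $(x,A)$ be an S-pair and $y\prec x$. Then $y$ violates a constraint in $A$. Otherwise $y$ would be feasible for $\mathrm P(A)$ with $f(y)\le f(x)$, although $x$ is its unique solution. This motivates a definition.

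**Definition 1.** A *system of order $n$* on $K$ consists of a finite totally ordered set $(X,\prec)$ of points, a set $V(x)\subseteq K$ for each point, and a collection of *states* $(x,A)$ with $x\in X$, $A\subseteq K$ and $|A|\le n$. Every state must satisfy

$$A\cap V(x)=\emptyset,\tag{2.1}$$

$$A\cap V(y)\ne\emptyset\quad\text{for all }y\prec x.\tag{2.2}$$

An *iteration* from $(x,A)$ with $p\in V(x)$ either *halts* or leads to a state $(x',A')$ with $x'\succ x$ and $A'\subseteq A\cup\{p\}$.

The S-pairs form a system of order $n$, in which halting means detecting infeasibility. In a system of order $0$ every iteration halts, because by (2.2) only the least point can belong to a state.

For $n\ge1$ and $h\in K$, the *contraction at $h$* is obtained as follows. Keep only the states $(x,A)$ with $h\in A$, and their points, and replace each $A$ by $A\setminus\{h\}$. By (2.1), $h\notin V(y)$ for every retained point $y$. So (2.2) still holds, and the contraction is a system of order $n-1$.

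We shall also need to know that a random sample determines few nearly feasible points. A sequence of constraints *spans* $x$ if it contains all of $A$ for some state $(x,A)$. Let $\pi_w(x)$ be the probability that $w$ independent uniform draws from $K$ span $x$.

The next lemma is a form of the bounds of Clarkson [2] and Matoušek [10] on bases with few violated constraints. Its proof uses the sampling technique of Clarkson and Shor [4], arranged to allow degeneracy.

**Lemma 1.** *In a system of order $n$, for every integer $w\ge1$ and every $\alpha>0$,*

$$\sum_{x:\ v(x)\le\alpha}\pi_w(x)\le2(2+2w\alpha)^n.\tag{2.3}$$

**Proof.** Retain each draw independently with probability $\rho=1/(2+2w\alpha)$, and replace the others by blanks. Let $S_x$ be the event that the resulting sequence spans $x$. Let $F_x$ be the event that it contains no element of $V(x)$. By (2.2), the events $S_x\cap F_x$ are pairwise disjoint.

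At most $n$ draws are needed to span $x$, so $\Pr(S_x)\ge\rho^n\pi_w(x)$. If $v(x)\le\alpha$, then $\Pr(F_x)\ge1-\rho w\alpha\ge\frac12$.

Moreover, $\Pr(S_x\mid F_x)\ge\Pr(S_x)$. To see this, resample each entry lying in $V(x)$ until it no longer does. This produces the distribution conditioned on $F_x$, and by (2.1) it cannot destroy $S_x$.

Thus $\Pr(S_x\cap F_x)\ge\frac12\rho^n\pi_w(x)$ whenever $v(x)\le\alpha$. Summing gives (2.3). ∎

## 3. The dual algorithm with random selection

Let $\lambda\ge1$. A selection rule is *$\lambda$-spread* if, conditionally on all previous iterations, it chooses each $p\in V(x)$ with probability at most $\lambda/|V(x)|$. The *uniform rule* is the case $\lambda=1$. For integer $\lambda$, another example is to sample $\lambda$ violated constraints uniformly and take the best of them by any criterion.

**Dual algorithm with random selection**

*Step 0.* Take any S-pair $(x,A)$, for instance $(-G^{-1}a,\emptyset)$.

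*Step 1.* If $V(x)=\emptyset$, stop with the solution $x$. Otherwise choose $p\in V(x)$ by a $\lambda$-spread rule.

*Step 2.* Carry out Step 2 of [9] for $p$, breaking ties in any way. Stop if infeasibility is detected. Otherwise return to Step 1 with the new S-pair.

For the analysis we realize Step 1 by rejection sampling. Suppose the rule prescribes probabilities $q_j$. Draw $h$ uniformly from all of $K$, and if $h\in V(x)$ accept it with probability $q_h|V(x)|/\lambda$. Repeat until a draw is accepted. The accepted constraint has distribution $q$, and each draw is accepted with probability $v(x)/\lambda$. We measure *time* in draws.

**Definition 2.** A *run* of a system is a process of states $(x_t,A_t)$, $t\ge0$, possibly halting, together with draws $h_1,h_2,\dots$, all adapted to a filtration $(\mathcal F_t)$. Each $h_t$ is uniform on $K$ and independent of $\mathcal F_{t-1}$. Until the run halts, the following hold at every time $t\ge1$.

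(i) Either the state is unchanged, or $h_t\in V(x_{t-1})$ and an iteration with $p=h_t$ is made.

(ii) Given $\mathcal F_{t-1}$, an iteration is made with probability at least $v(x_{t-1})/\lambda$.

The continuation of a run from a finite stopping time, conditioned on the past, is again a run. Also, if $h\in A_s$, the continuation from time $s$ gives a run of the contraction at $h$: we declare it to halt when the original run halts or when $h$ first leaves the active set.

For $\varepsilon>0$, let $\tau(\varepsilon)$ be the first time $t\ge0$ at which the run has halted or $v(x_t)\le\varepsilon$. This time is almost surely finite, by (ii) and the finiteness of $X$. Let $I(\varepsilon)$ be the number of iterations up to and including time $\tau(\varepsilon)$.

The difficulty is that $v(x_t)$ is not monotone. A nearly feasible point can be followed by one that violates almost every constraint. However, the earlier point continues to restrict the run.

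**Lemma 2.** *Let $s\le t$ and $y\prec x_s$. Suppose that the run has not halted by time $t$ and that none of $h_{s+1},\dots,h_t$ lies in $V(y)$. Then some constraint belongs to all of $A_s,\dots,A_t$.*

**Proof.** By (2.2) there is an $h\in A_t\cap V(y)$. A constraint enters the active set only when it is drawn, and $h$ was not drawn at any of the times $s+1,\dots,t$. ∎

Define

$$k_0=\lambda,\qquad k_n=(110\,n\,k_{n-1})^{2n+1}\quad(n\ge1).\tag{3.1}$$

**Theorem 1.** *For every run of a system of order $n$ and every $\varepsilon>0$,*

$$\mathrm E\,\tau(\varepsilon)\le k_n/\varepsilon .$$

**Proof.** For $\varepsilon\ge1$ we have $\tau(\varepsilon)=0$, so let $\varepsilon<1$. We use induction on $n$. For $n=0$ the first iteration halts, and (ii) gives the bound. Let $n\ge1$ and put $k=k_{n-1}$.

Let $s$ be a stopping time at which the run has not halted. For $h\in A_s$ and $\beta>0$, let $\theta_h(s,\beta)$ be the least $j\ge0$ such that at time $s+j$ the run has halted, or $h\notin A_{s+j}$, or $v(x_{s+j})\le\beta$. This is the time $\tau(\beta)$ of the contracted run, so its conditional mean is at most $k/\beta$. Markov's inequality gives, for integers $j\ge0$,

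$$\Pr\bigl(\theta_h(s,\beta)>j\text{ for some }h\in A_s\bigm|\mathcal F_s\bigr)\le\frac{nk}{\beta(j+1)}.\tag{3.2}$$

The main part of the proof is to show that

$$v(x_0)\le2\varepsilon\quad\Longrightarrow\quad\mathrm E\,\tau(\varepsilon)\le\frac{k_n}{2\varepsilon}.\tag{3.3}$$

Put $y=x_0$. We may assume $v(y)>\varepsilon$, so the first iteration occurs after at most $\lambda/\varepsilon$ draws in expectation. Every later point is above $y$. Divide the time after this iteration into consecutive windows of $w=w_1+w_2$ draws, and define a threshold $\alpha$, by

$$w_1=\Bigl\lfloor\frac{8nk}{\varepsilon}\Bigr\rfloor,\qquad w_2=\Bigl\lfloor\frac1{16\varepsilon}\Bigr\rfloor,\qquad\alpha=128nk\varepsilon .$$

We measure progress by

$$\psi(x)=\sum_{z\succ x,\ v(z)\le\alpha}\pi_w(z).$$

This function does not increase along the run. Since $w\le9nk/\varepsilon$, we have $2+2w\alpha\le(49nk)^2$. Lemma 1 therefore gives

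$$0\le\psi\le M\equiv2(49nk)^{2n}.\tag{3.4}$$

Consider a window beginning at a time $s<\tau(\varepsilon)$. Put $s'=s+w_1$ and

$$Y=\{z\succ x_s\mid v(z)\le\alpha,\ \psi(z)>\psi(x_s)-\tfrac14\}.$$

If $Y$ is nonempty and $z^*$ is its largest point, then

$$\sum_{z\in Y}\pi_w(z)=\psi(x_s)-\psi(z^*)<\tfrac14 .\tag{3.5}$$

Condition on $\mathcal F_s$ and consider four events.

(a) $\theta_h(s,\varepsilon)>w_1$ for some $h\in A_s$.

(b) One of the last $w_2$ draws of the window lies in $V(y)$.

(c) The run has not halted by time $s'$, and $\theta_h(s',\alpha)>w_2$ for some $h\in A_{s'}$.

(d) The draws of the window span a point of $Y$.

By (3.2), each of (a) and (c) has probability at most $\frac18$. Event (b) has probability at most $2\varepsilon w_2\le\frac18$. The set $Y$ is determined before the window begins, so by (3.5) event (d) has probability at most $\frac14$. Hence, with probability at least $\frac38$, none of the four occurs. In that case we call the window *good*.

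Suppose that the window is good and $\tau(\varepsilon)>s+w$. Because (a) fails, every member of $A_s$ leaves the active set at some time in $(s,s']$. So for $s'\le t\le s+w$, all members of $A_t$ were drawn in this window, and the window spans $x_t$. Also $A_s\ne\emptyset$ by (2.2), since $x_s\succ y$. An iteration has therefore occurred, and $x_t\succ x_s$ for these $t$.

Because (b) fails, Lemma 2 gives a constraint $h$ that stays active throughout $[s',s+w]$. Because (c) fails, $\theta_h(s',\alpha)\le w_2$. The run neither halts nor loses $h$ in this interval, so $v(x_t)\le\alpha$ for some $t\in[s',s+w]$.

Finally, this $x_t$ is not in $Y$, because (d) fails. It follows that

$$\psi(x_{s+w})\le\psi(x_t)\le\psi(x_s)-\tfrac14 .$$

By (3.4), time $\tau(\varepsilon)$ is reached by the end of the $(\lfloor4M\rfloor+1)$-st good window. Each window begun before $\tau(\varepsilon)$ is good with conditional probability at least $\frac38$. The expected number of such windows is thus at most $\frac83(4M+1)\le14M$. Since $\lambda\le k$,

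$$\mathrm E\,\tau(\varepsilon)\le\frac\lambda\varepsilon+14Mw\le\frac{253\,nk\,(49nk)^{2n}}{\varepsilon}\le\frac{k_n}{2\varepsilon}.$$

This proves (3.3).

For an arbitrary start, let $\ell=\lceil\log_2(1/\varepsilon)\rceil$, so that $\tau(2^\ell\varepsilon)=0$. For $0\le j<\ell$, apply (3.3) with $2^j\varepsilon$ in place of $\varepsilon$ to the continuation from time $\tau(2^{j+1}\varepsilon)$, unless the run has already halted. This gives

$$\mathrm E\,\tau(\varepsilon)\le\sum_{j=0}^{\ell-1}\frac{k_n}{2^{j+1}\varepsilon}\le\frac{k_n}{\varepsilon}.\qquad∎$$

We next convert the bound on draws into a bound on iterations.

**Theorem 2.** *For every run of a system of order $n$ and every $0<\varepsilon<1$,*

$$\mathrm E\,I(\varepsilon)\le k_n^2\,\lceil\log_2(1/\varepsilon)\rceil^n .$$

**Proof.** For $n=0$ there is at most one iteration. Let $n\ge1$, assume the result for $n-1$, and put $\ell=\lceil\log_2(1/\varepsilon)\rceil$. Split the run into the $\ell$ phases $(\tau(2\beta),\tau(\beta)]$, where $\beta=2^j\varepsilon$ and $0\le j<\ell$.

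Condition on the past at the start of a nonempty phase. Let $y$ be the point at that time, so $v(y)\le2\beta$. Let $t_0$ be the time of the first iteration of the phase, and let $t_1<t_2<\cdots$ be the later times at which the draw lies in $V(y)$. The draw at time $t_0$ also lies in $V(y)$. By Wald's identity and Theorem 1,

$$\mathrm E\,|\{i\mid t_i<\tau(\beta)\}|\le v(y)\,\frac{k_n}{\beta}\le2k_n.\tag{3.6}$$

Suppose $t_i<\tau(\beta)$, and put $t=\min\{t_{i+1},\tau(\beta)\}$. By Lemma 2, some $h\in A_{t_i}$ stays active throughout $[t_i,t-1]$. Throughout that interval, the run contracted at $h$ from time $t_i$ has not halted and has $v>\beta\ge\varepsilon$. Hence its count $I(\varepsilon)$ includes every iteration in $(t_i,t]$.

The constraint $h$ may depend on the future, so we sum these counts over all $h\in A_{t_i}$. By induction, the expected number of iterations in $(t_i,t]$, given $\mathcal F_{t_i}$, is at most $nk_{n-1}^2\ell^{n-1}$.

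Together with (3.6), this bounds the expected number of iterations in the phase by

$$1+2k_n\,nk_{n-1}^2\,\ell^{n-1}\le k_n^2\,\ell^{n-1},$$

where we used $3nk_{n-1}^2\le k_n$. Summing over the $\ell$ phases completes the proof. ∎

For the QPP, $v(x)\le1/(m+1)$ means that $x$ is feasible, and hence optimal. Taking $\varepsilon=1/(m+1)$ gives our main result.

**Theorem 3.** *Started from any S-pair and using any $\lambda$-spread rule, the dual algorithm solves the QPP (1.1) or detects its infeasibility after at most*

$$T=k_n^2\,\lceil\log_2(m+1)\rceil^n$$

*iterations in expectation, and hence after at most $2T+n$ steps in expectation. The constant $k_n$, given by (3.1), depends only on $n$ and $\lambda$.*

The theorem applies afresh after any number of iterations. By Markov's inequality, the probability of more than $j\lceil2T\rceil$ iterations is therefore at most $2^{-j}$, for $j=1,2,\dots$.

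## 4. Implementation

For the uniform rule, rejection sampling is also an efficient implementation of Step 1. Draw a constraint, evaluate its slack in $O(n)$ operations, and go to Step 2 if the slack is negative. To recognize optimality, evaluate all the slacks once after every $m$ draws.

The factorizations in Section 4 of [9] need no change. They cost $O(n^3)$ operations initially and $O(n^2)$ per step. By Theorem 1, the expected number of draws is at most $k_n(m+1)+m$, and the full scans at most double the cost of the draws. With Theorem 3 this gives:

**Corollary 1.** *For fixed $n$, the dual algorithm with the uniform rule can be implemented with $O(m)$ expected arithmetic operations and random draws. It needs $O(n^2)$ storage locations besides the input.*

If the full scans are omitted, the algorithm retains only the active constraints and the one just drawn. One may then wish to stop after a prescribed number of draws. Theorem 1 concerns only the first visit to a nearly feasible point, but the same rate holds at a prescribed time.

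**Theorem 4.** *For every $n$, $\lambda$ and $0<\delta<1$ there is a constant $D=D(n,\lambda,\delta)$ such that, for every run of a system of order $n$ and every integer $t\ge0$,*

$$\Pr\bigl(\text{the run has not halted by time }t\text{ and }v(x_t)>D/(t+1)\bigr)\le\delta .$$

**Proof.** For $n=0$ the point does not change before halting. The event then implies $\tau(D/(t+1))>t$, so $D=\lambda/\delta$ suffices by Theorem 1 and Markov's inequality.

For $n\ge1$ put

$$\varepsilon=\frac{6k_n}{\delta(t+1)},\qquad w=\Bigl\lfloor\frac{\delta}{3\varepsilon}\Bigr\rfloor,\qquad s=t-w .$$

Then $s+1\ge(t+1)/2$, so $\Pr(\tau(\varepsilon)>s)\le\delta/3$. Suppose that $\tau(\varepsilon)\le s$ and that the run has not halted by time $s$. Let $y=x_{\tau(\varepsilon)}$. The conditional probability that one of the next $w$ draws lies in $V(y)$ is at most $w\varepsilon\le\delta/3$.

Assume that none does and that the run has not halted by time $t$. If $x_s=y$, no further iteration occurs, and $v(x_t)\le\varepsilon$. Otherwise, by Lemma 2, one of the at most $n$ contracted runs started at time $s$ survives until time $t$.

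Apply the induction hypothesis to each of these contracted runs, with $D'=D(n-1,\lambda,\delta/(3n))$. Outside a further event of probability at most $\delta/3$, any surviving run has

$$v(x_t)\le\frac{D'}{w+1}\le\frac{18k_nD'}{\delta^2(t+1)} .$$

Thus $D=\max\{6k_n/\delta,\ 18k_nD'/\delta^2\}$ suffices. ∎

## 5. Worst-case examples

We now show that the exponent in Theorem 3 cannot be lowered, even when the algorithm starts at the unconstrained minimum. Forcing a method to solve a smaller instance repeatedly is the usual plan of such constructions; compare [5, 14]. For the dual algorithm it can be done with very simple normals.

Let $G=I$ and $a=0$, let $N$ be a positive even integer, and put $\gamma=n^2+1$. For $1\le l\le n$ and $0\le i<N$, define constraint $(l,i)$, of *level* $l$, by

$$\begin{aligned}x_l&\ge\gamma^{\,lN-i}&&(i\text{ even}),\\x_1+\dots+x_l&\ge\gamma^{\,lN-i}&&(i\text{ odd}).\end{aligned}\tag{5.1}$$

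In this section, subscripts on $x$ denote coordinates. The problem is feasible, and any two right-hand sides differ by a factor of at least $\gamma$. Let $Q_d$ denote the problem in $\mathbb R^d$ formed by levels $1,\dots,d$.

**Lemma 3.** *Let $(x,A)$ be an S-pair of $Q_d$, where $d\le n$, and suppose $b_p>b_j$ for all $j\in A$. Then $p$ is violated. After the iteration that adds $p$, every other active normal is orthogonal to $c_p$.*

**Proof.** At an S-pair, $x=\sum_{j\in A}u_jc_j$ with $u\ge0$, so $x\ge0$. The case $A=\emptyset$ is immediate. Otherwise put $\bar b=\max_{j\in A}b_j$. Any positive coordinate of $x$ occurs in an active constraint, so it is at most $\bar b$. Hence $c_p^{\mathrm T}x\le n\bar b<b_p$.

Let $(x',A')$ be the new S-pair, with multipliers $u'\ge0$. All inner products of normals are nonnegative integers. Therefore

$$\bar b\ge b_j=c_j^{\mathrm T}x'\ge u'_j+u'_p\,c_j^{\mathrm T}c_p\qquad(j\in A'\setminus\{p\}).$$

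If one of the products $c_j^{\mathrm T}c_p$ were nonzero, all the multipliers would be at most $\bar b$. This would give $b_p=c_p^{\mathrm T}x'\le n^2\bar b$, a contradiction. ∎

Call a rule *layered* if it always selects from the lowest level that has a violated constraint.

**Lemma 4.** *Apply a layered rule to $Q_d$, starting from $(0,\emptyset)$.*

(i) *Until a constraint of level $d$ is added, all constraints of that level are violated. Afterwards, if $(d,i)$ was the last one added, the violated constraints of level $d$ are exactly the $(d,i')$ with $i'<i$.*

(ii) *Let $d\ge2$. Whenever two successive additions at level $d$ have first an odd and then an even index, they are followed by a complete layered run on $Q_{d-1}$ from $(0,\emptyset)$.*

**Proof.** The first assertion follows from Lemma 3. Proceed by induction over the additions at level $d$. Each has a larger right-hand side than every active constraint, so Lemma 3 applies to it. No two normals of level $d$ are orthogonal. Hence the added constraint $p=(d,i)$ becomes the only active one of its level.

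If $i$ is odd, no normal is orthogonal to $c_p$. The new active set is $\{p\}$, and $x=(b_p/d)(1,\dots,1)^{\mathrm T}$. This point satisfies every constraint with a smaller right-hand side, so the next iteration is again at level $d$.

If $i$ is even, $c_p$ is the $d$-th unit vector, which is orthogonal to all lower-level normals. Iterations at lower levels then change neither $x_d=b_p$ nor the multiplier of $p$, and they act on the other coordinates as in $Q_{d-1}$. Since $x\ge0$, the level-$d$ constraints with smaller right-hand sides remain satisfied.

In both cases, those with larger right-hand sides are violated by Lemma 3. This proves (i). When an even index follows an odd one, the new active set is $\{p\}$ and the first $d-1$ coordinates are zero. This proves (ii). ∎

**Theorem 5.** *Fix $n\ge1$, and start the dual algorithm at the unconstrained minimum.*

(a) *For all sufficiently large $m$ there is a feasible QPP with $m$ constraints, repetitions allowed, on which the uniform rule takes at least $\bigl(\ln m/(20n^2)\bigr)^n$ expected iterations.*

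(b) *For every positive multiple $m$ of $2n$ there is a feasible QPP with $m$ constraints, whose normals have unequal lengths, on which choosing the most negative slack takes at least $(m/(2n))^n$ iterations.*

**Proof.** (a) First use the layered rule that chooses uniformly among the violated constraints of the lowest violated level. By Lemma 4(i), the indices added at level $d$ of $Q_d$ form a Markov chain. It begins uniformly in $\{0,\dots,N-1\}$ and moves from $i$ uniformly to $\{0,\dots,i-1\}$.

The chain visits $i$ with probability $1/(i+1)$. From an odd $i$ it moves to an even index with probability $(i+1)/(2i)$. The expected number of moves from odd to even is therefore

$$\sum_{i<N,\ i\text{ odd}}\frac1{2i}\ge\tfrac14\ln N .$$

By Lemma 4(ii) and induction on $d$, this rule takes at least $(\frac14\ln N)^n$ expected iterations on $Q_n$.

No run on $Q_n$ has more than $(nN)^n$ iterations, since active sets do not recur. Put $W=4N(nN)^n$, and include each constraint of level $l$ exactly $W^{n-l}$ times. On this problem, the uniform rule selects from the lowest violated level with probability at least $1-2N/W$. Conditionally on doing so, it agrees with the layered rule above. Each complete layered path, with copies identified, thus retains at least a fraction

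$$(1-2N/W)^{(nN)^n}\ge\tfrac12$$

of its probability. The expected number of iterations is at least $\frac12(\frac14\ln N)^n$.

There are at most $W^n\le(4nN)^{n(n+1)}$ constraints. Take the largest even $N$ for which the last quantity is at most $m$, and fill up with copies of $x_1\ge-1$, which no S-pair violates. Then $\ln N=(1-o(1))\ln m/(n(n+1))$ as $m\to\infty$, and (a) follows.

(b) Take $Q_n$ with $N=m/n$, and always choose the violated constraint with the smallest right-hand side. This rule is layered and visits the indices $N-1,\dots,0$ in turn. It makes $N/2$ moves from odd to even, so by Lemma 4 it takes at least $(N/2)^n$ iterations.

Now multiply the constraint with the $j$-th smallest right-hand side by $\eta^j$, where $\eta>0$. Positive scaling changes neither the S-pairs nor the result of an iteration for a given $p$. There are finitely many S-pairs, so for small $\eta$ the most negative slack always belongs to the violated constraint with the least $j$. ∎

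## 6. Relationship to other randomized methods

Property (2.2) underlies Clarkson's algorithms [3]. Reducing the dimension when a constraint stays active underlies the analyses of Seidel [16] and of Matoušek, Sharir and Welzl [11]. Their recursions create subproblems in which a particular constraint is forced to remain in the basis.

Under uniform selection, any constraint may be dropped and then forgotten. The proof of Theorem 1 turns this to advantage. If a constraint stays active for a long time, induction applies. If none does, the active set consists of fresh draws, and fresh draws are unlikely to span a nearly feasible point only slightly above the current one, as measured by $\psi$.

The argument also applies to the simplex method. Random-Edge moves from a vertex of a polytope to a uniformly chosen better neighbour.

**Theorem 6.** *Let $P$ be a simple polytope with $m$ facets and dimension $m-r$. Let its vertices be totally ordered so that every nonempty face has exactly one local maximum. (This holds for the order given by a linear function with distinct values at the vertices.) Then from any vertex, Random-Edge reaches the maximum after at most*

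$$k_r^2\,\lceil\log_2(m+1)\rceil^r$$

*expected pivots, where $k_r$ is given by (3.1) with $\lambda=1$.*

**Proof.** Let $K$ be the set of facets. For a vertex $x$, let $A(x)$ consist of the $r$ facets that do not contain $x$. Each edge at $x$ leaves exactly one facet through $x$, and this is a bijection between those edges and facets. Let $V(x)$ consist of the facets left by improving edges. Then (2.1) holds.

A vertex $y$ is a local maximum of the face obtained by intersecting the facets in $V(y)$, so it is the maximum of that face. Any $x\succ y$ therefore misses a facet in $V(y)$, which is (2.2).

A pivot from $x$ that leaves facet $p$ leads to $x'\succ x$ with $A(x')\subseteq A(x)\cup\{p\}$. Thus Random-Edge is the uniform rule in a system of order $r$. Apply Theorem 2 with $\varepsilon=1/(m+1)$. ∎

For each fixed $r$, Milatz [14] constructs linear programs with $m$ constraints in $m-r$ variables on which Random-Edge takes $\Omega(\log^rm)$ expected pivots. The worst-case order is therefore $\Theta(\log^rm)$.

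## 7. Observations

The upper bounds use only Definition 1. They hold for every realization of the basic approach in Section 2 of [9], including the one that solves $\mathrm P(A\cup\{p\})$ completely at each iteration.

Uniformity of the draws is not essential either. The proofs of Theorems 1, 2 and 4 are unchanged if the draws have any fixed distribution $\mu$ on $K$ and $v(x)$ is defined as $\mu(V(x))$.

The main limitation is the constant. From (3.1),

$$\log k_n=O\bigl(3\cdot5\cdots(2n+1)\,\log(2\lambda)\bigr).$$

So Theorem 3 improves on counting active sets only when $m$ is very large compared with $n$. In the setting of Theorem 6, no bound polynomial in both $m$ and $r$ is possible, by the superpolynomial lower bound for Random-Edge of Friedmann, Hansen and Zwick [7]. We have determined the dependence on $m$ in each fixed dimension, and we leave open the best dependence of the constant on $n$.

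## Appendix: An example

For $n=N=2$, problem (5.1) is to minimize $\frac12(x_1^2+x_2^2)$ subject to

$$(1)\ x_1\ge5,\qquad(2)\ x_1\ge25,\qquad(3)\ x_1+x_2\ge125,\qquad(4)\ x_2\ge625 .$$

Choosing the first violated constraint at each iteration gives the following path.

| Iteration | Added | $x$ | $A$ | $V(x)$ |
|---|---|---|---|---|
| 0 | none | $(0,0)$ | $\emptyset$ | $\{1,2,3,4\}$ |
| 1 | 1 | $(5,0)$ | $\{1\}$ | $\{2,3,4\}$ |
| 2 | 2 | $(25,0)$ | $\{2\}$ | $\{3,4\}$ |
| 3 | 3 | $(62.5,62.5)$ | $\{3\}$ | $\{4\}$ |
| 4 | 4 | $(0,625)$ | $\{4\}$ | $\{1,2\}$ |
| 5 | 1 | $(5,625)$ | $\{1,4\}$ | $\{2\}$ |
| 6 | 2 | $(25,625)$ | $\{2,4\}$ | $\emptyset$ |

Iterations 3 and 4 undo the work on $x_1$, as in Lemma 4, and the number of violated constraints rises at iteration 4. On the other hand, the point reached at iteration 3 violates only constraint 4. By (2.2), that constraint belongs to every later active set, so the rest of the run takes place in a system of order one.
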